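# ON DEFICIENCY AND ASYMPTOTIC LINEARITY OF THE BEST L-ESTIMATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Lloyd's best linear unbiased estimate of location and scale is defined through the inverse of the exact covariance matrix of the order statistics. Its second order behaviour is determined for densities which have finite Fisher information, are positive and locally Lipschitz on their interval of support, and satisfy the von Mises tail conditions. The distribution need not be integrable. The number of observations lost against the Cramér–Rao bound converges to an explicit, possibly infinite, limit, which equals $4.3396\ldots$ for the Cauchy location. The estimate is asymptotically linear with a remainder of order $1/n$ in quadratic mean if and only if this limit is finite. For twice continuously differentiable densities the exact coefficients, multiplied by $n$, converge locally uniformly to the efficient score function. In this last result the tail conditions can be replaced by a finite moment of some positive order.

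*Mathematics Subject Classification:* Primary 62G30, 62F12.

*Keywords:* L-estimates, best linear unbiased estimate, asymptotic linearity, deficiency.

## 1. Assumptions and main results

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with a known distribution function $F$, let $X^{(1)}\le\dots\le X^{(n)}$ be their order statistics, and let the values $\mu+\sigma X_i$ be observed. Collect those $X^{(i)}$ which have finite variance in a vector $\mathbf X$, with mean $m$ and covariance matrix $\Sigma$. Put $M=(\mathbf 1,m)$ and $\mathbf Y=\mu\mathbf 1+\sigma\mathbf X$. The best unbiased L-estimate of $\vartheta=b_1\mu+b_2\sigma$, $b\ne0$, found by Lloyd [12], is

$$\hat\vartheta_n=b^T(M^T\Sigma^{-1}M)^{-1}M^T\Sigma^{-1}\mathbf Y. \tag{1}$$

Its coefficients are not generated by a score function, and $\Sigma^{-1}$ is rarely available in closed form. Theorems on asymptotic linearity such as that of Hönschová and Rublík [7] therefore do not apply to it. This paper finds the remainder in the linear approximation of (1), the number of observations which (1) loses, and the limit of its coefficients.

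For a density $f$ of $F$ we write

$$Q=F^{-1},\quad h=f\circ Q,\quad q=1/h=Q',\quad w(u)=u(1-u),\quad k(u,v)=\min(u,v)-uv .$$

The following conditions will be used.

**(A1)** The density $f$ is positive and locally Lipschitz on an interval $(x_0,x_1)$, possibly unbounded, and vanishes outside it. Further, $E|X|^p<\infty$ for some $p>0$.

**(A2)** The von Mises limits
$$\alpha_0=\lim_{u\to0}\frac{u h'(u)}{h(u)},\qquad \alpha_1=-\lim_{u\to1}\frac{(1-u)h'(u)}{h(u)},$$
taken outside a null set, exist and are finite.

**(A3)** The density is absolutely continuous on the real line, and $\ell_1=-f'/f$ and $\ell_2(x)=x\ell_1(x)-1$ belong to $L^2(F)$. The Fisher information matrix is $I=E\,\ell(X)\ell(X)^T$, where $\ell=(\ell_1,\ell_2)^T$.

Without the moment condition in (A1) no order statistic has a variance. All three conditions hold for the normal, logistic, Laplace and Student laws, the Cauchy law included, and for the gamma law with shape greater than 2.

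Let $\psi\in L^2(F)$. If $\psi$ has a locally absolutely continuous version on $(x_0,x_1)$, put

$$J=\psi'\circ Q,\qquad g(u)=J(u)q(u)-\int_{1/2}^uJ\,dq, \tag{2}$$

so that $dg=q\,dJ$, and define

$$D(\psi)=\int_0^1\!\!\int_0^1 k(u,v)\,\bigl(g(u)-g(v)\bigr)^2\,du\,dv . \tag{3}$$

Otherwise put $D(\psi)=\infty$. The associated functional of Peetre's type is

$$K_n(\psi)=\inf_{\varphi\in L^2(F)}\bigl\{n\operatorname{Var}(\psi(X)-\varphi(X))+D(\varphi)\bigr\}.$$

When $D(\psi)<\infty$, let $\kappa_g$ be the symmetric kernel given for $u<v$ by

$$\kappa_g(u,v)=ug(u)-(1-v)g(v)+\int_0^1g(s)\bigl(1_{\{u\le s\}}+1_{\{v\le s\}}-2s\bigr)ds, \tag{4}$$

and put $H_n(g)=\frac1n\sum_{i<j}\kappa_g(F(X_i),F(X_j))$.

**THEOREM 1.** *Suppose that (A1) and (A3) hold, put $\psi=b^TI^{-1}\ell$, and define $r_n$ by*

$$\frac{\hat\vartheta_n-\vartheta}{\sigma}=\frac1n\sum_{i=1}^n\psi(X_i)+r_n .$$

*Then $\operatorname{Var}\hat\vartheta_n=\sigma^2\bigl(E\psi^2(X)/n+Er_n^2\bigr)$ and $Er_n^2=o(1/n)$.*

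*(I) If (A2) holds, then*
$$n^2Er_n^2\to D(\psi)\in[0,\infty].$$
*Moreover, $K_n(\psi)\le n^2Er_n^2\le CK_n(\psi)$ for a constant $C$ and all large $n$.*

*(II) If (A2) holds and $D(\psi)<\infty$, then $E(nr_n+H_n(g))^2\to0$. Hence $nr_n$ converges in distribution to $-\frac12\sum_j\lambda_j(\chi_j^2-1)$, where $\lambda_j$ are the eigenvalues of $\kappa_g$ and $\chi_j^2$ are independent chi-square variables with one degree of freedom.*

*(III) If $f$ is twice continuously differentiable on $(x_0,x_1)$, then for every $\delta>0$ the coefficient $\hat c_{ni}$ of the $i$th order statistic in (1) satisfies*

$$\max_{\delta n\le i\le(1-\delta)n}\Bigl|n\hat c_{ni}-J\Bigl(\frac i{n+1}\Bigr)\Bigr|\to0 .$$

*These assertions remain true if one parameter is known, its contribution is subtracted from $\mathbf Y$, and the corresponding components of $M$, $b$ and $\ell$ are deleted.*

*(IV) Let $\sigma$ be known and $\vartheta=\mu$. If (A2) holds, $D(\psi)<\infty$ and $F$ is not normal, then there are unbiased translation equivariant estimates $\mu_n^*$ with*
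$$\liminf n^2(\operatorname{Var}\hat\vartheta_n-\operatorname{Var}\mu_n^*)>0 .$$

Define the deficiency $d_n$ with respect to the Cramér–Rao bound by

$$\operatorname{Var}\hat\vartheta_n=\frac{\sigma^2E\psi^2(X)}{n-d_n}.$$

Assertion (I) says that $d_n\to D(\psi)/E\psi^2(X)$. By (IV), under its assumptions, no choice of coefficients makes an unbiased L-estimate of location second order efficient.

**COROLLARY.** *The limiting deficiency has the following values.*

| Law | Parameter | $\lim d_n$ |
|---|---|---|
| Cauchy | $\mu$ | $\frac{4\pi^4}{45}-\frac{8\pi^2}{3}+22=4.3396\ldots$ |
| Cauchy | $\sigma$ | $\frac{8\pi^4}{45}+\frac{8\pi^2}{3}-38=5.6361\ldots$ |
| logistic | $\mu$ | $20-2\pi^2=0.2607\ldots$ |
| normal | $\sigma$ | $\pi^2/6=1.6449\ldots$ |

*For location with known scale, $d_n$ is of exact order $\sqrt n$ under the Laplace law, and of exact order $n^{2/a}$ under the gamma law with any shape $a>2$.*

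Theorem 1 is derived from a result which reverses the usual question of asymptotic linearity. A sum is given, and it is to be approximated by L-statistics. Let $\mathcal L_n$ be the space spanned by the constants and the components of $\mathbf X$. Let $P_n\psi$ be the orthogonal projection of $S_n\psi=\sum_{i=1}^n\psi(X_i)$ on $\mathcal L_n$, and put

$$R_n\psi=S_n\psi-P_n\psi,\qquad \Delta_n(\psi)=E(R_n\psi)^2 .$$

**THEOREM 2.** *Suppose that (A1) holds and let $\psi\in L^2(F)$ be arbitrary. Then $\Delta_n(\psi)=o(n)$.*

*(I) If (A2) holds, then $\Delta_n(\psi)\to D(\psi)$, and $K_n(\psi)\le\Delta_n(\psi)\le CK_n(\psi)$ for $n\ge n_0$. Here $C$ and $n_0$ depend only on $F$.*

*(II) If (A2) holds and $D(\psi)<\infty$, then $E(R_n\psi-H_n(g))^2\to0$.*

*(III) If $\psi$ is continuously differentiable and $f'$ is locally Lipschitz on $(x_0,x_1)$, then for every $\delta>0$ the coefficient $c_{ni}$ of $X^{(i)}$ in $P_n\psi$ satisfies*
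$$\max_{\delta n\le i\le(1-\delta)n}\Bigl|c_{ni}-J\Bigl(\frac i{n+1}\Bigr)\Bigr|\to0 .$$

The score function in Theorem 1(III) goes back to Bennett and Jung [9]. Blom [2] constructed "nearly best" estimates by replacing $\Sigma$ with its asymptotic form, and Chernoff, Gastwirth and Johns [4] proved first order efficiency of the estimates generated by this score. Under their conditions (1) is then first order efficient too. This gives neither its individual coefficients nor the next term of its variance.

Remainders of order $1/n$ were obtained by Jurečková and Sen [10] and, with non-integrable laws in view, in [7]. Helmers [6] derived Edgeworth expansions and deficiencies. These results concern coefficients generated by a prescribed score function.

For the exact estimate, apart from laws with an explicit $\Sigma^{-1}$, the closest work known to me treats the normal law. There Stephens [15] proposed, and Leslie proved, that $\Sigma^{-1}m$ is close to $2m$ (see [11]). Leslie's bound includes the extreme ranks, which Theorem 1(III) does not. For other laws (1) has been studied numerically, for instance by Barnett [1] for the Cauchy law and recently by Wu and Tong [19].

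The comparison of the best linear estimate with the Fisher information is related to Tukey's linear sensitivity [17]. The Hájek and Hoeffding projections of L-statistics used in Lemma 2 are classical (see [16], [18]). The main new steps are the uniform inequality of Lemma 4 and the argument which isolates a single coefficient in the proof of Theorem 2(III).

## 2. Proofs

Condition (A1) is assumed throughout. Put $U_i=F(X_i)$, let $G_n$ be the empirical distribution function of $U_1,\dots,U_n$, and write

$$Z(s)=G_n(s)-s,\quad e_s(u)=1_{\{u\le s\}}-s,\quad \Psi=\psi\circ Q,\quad \Phi=\varphi\circ Q,\quad \|g\|_w^2=\int_0^1g^2w .$$

The letters $C,c$ denote constants whose values may change. We use the representation

$$U^{(i)}=(\zeta_1+\dots+\zeta_i)/\Gamma,\qquad \Gamma=\zeta_1+\dots+\zeta_{n+1}, \tag{5}$$

with independent standard exponential $\zeta_j$. Integration by parts inverts (2):

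$$J=hg+A,\qquad A'=-gh' . \tag{6}$$

Conversely, a locally integrable $g$ and any primitive $A$ of $-gh'$ define a function $J$ for which (2) returns $g$ up to a constant. Adding a constant to $g$ changes neither (3) nor (4).

If $\|g\|_w<\infty$, $g$ is locally absolutely continuous, $\int w^2|g'|<\infty$ and $w^2g\to0$ at both endpoints, then integration by parts gives

$$\kappa_g(u,v)=\int_0^1e_s(u)e_s(v)g'(s)\,ds. \tag{7}$$

**LEMMA 1.** *The integral $\mathcal D(g)$ in (3) satisfies*
$$\tfrac13\inf_c\|g-c\|_w^2\le\mathcal D(g)\le2\|g\|_w^2 .$$
*If it is finite, then $\int_0^1\kappa_g(u,v)\,dv=0$ almost everywhere and*

$$\mathcal D(g)=\|g\|_w^2-2\iint k(u,v)g(u)g(v)\,du\,dv=\frac12\iint\kappa_g^2 . \tag{8}$$

*Proof.* We have $k(u,v)\ge w(u)w(v)$, $\int w=1/6$ and $\int k(u,v)\,dv=w(u)/2$. These facts give the inequalities and the first equality in (8).

For $g\in C_c^\infty(0,1)$, formula (7) shows that $\kappa_g$ is degenerate and

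$$\iint\kappa_g^2=2\iint_{s<t}s^2(1-t)^2g'(s)g'(t)\,ds\,dt=2\|g\|_w^2-4\iint k(s,t)g(s)g(t)\,ds\,dt,$$

by two integrations by parts. Such $g$ are dense in $L^2(w)$. Convergence in $L^2(w)$ implies almost everywhere convergence of the kernels (4) along a subsequence, and the general case follows. □

In particular, $EH_n(g)^2=\frac{n-1}n\mathcal D(g)$.

**LEMMA 2.** *For $n\ge2$ we have $\Delta_n(\psi)\ge K_n(\psi)$. Further, $K_n(\psi)\uparrow D(\psi)$.*

*Proof.* Suppose that $X^{(i)}$ has finite variance and put $\pi_i(s)=P(U^{(i)}\le s)$. Then

$$X^{(i)}-EX^{(i)}=-\int_0^1\bigl(1_{\{U^{(i)}\le s\}}-\pi_i(s)\bigr)q(s)\,ds,$$

and the integral converges absolutely in $L^1$. The indicator is a symmetric function of the Bernoulli variables $1_{\{U_j\le s\}}$. Its first two Hoeffding kernels are therefore

$$\frac{\pi_i'(s)}n\,e_s(u),\qquad \frac{\pi_i''(s)}{n(n-1)}\,e_s(u)e_s(v).$$

Thus the first Hoeffding kernel of $X^{(i)}$ is a function in $L^2(F)$ for which (2) gives $J=\pi_i'/n$ and $g'=q\pi_i''/n$. The second kernel is $-(n-1)^{-1}$ times the integral in (7).

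We check the conditions for (7) near 0, the other endpoint being symmetric. Finite variance means that $\int_0^{1/2}Q^2s^{i-1}ds<\infty$, whence $|Q(s)|\le Cs^{-i/2}$. Also $|\pi_i''(s)|\le Cs^{\max(i-2,0)}$. So $\int_0^{1/2} s^2|g'|<\infty$, and

$$|g|\le C(1+|Q|)\quad\text{if } i\le2,\qquad |g(s)|\le Cs^{-1/2}\quad\text{if } i\ge3 .$$

In both cases $\int_0^{1/2}g^2w<\infty$ and $s^2g(s)\to0$.

By linearity, if $L\in\mathcal L_n$ has first kernel $\varphi$, then its second kernel is $-\kappa_g/(n-1)$, where $g$ corresponds to $\varphi$. Orthogonality of the Hoeffding components and (8) yield

$$\operatorname{Var}(S_n\psi-L)\ge n\operatorname{Var}(\psi(X)-\varphi(X))+\frac n{n-1}D(\varphi)\ge K_n(\psi).$$

Clearly $K_n(\psi)$ increases and does not exceed $D(\psi)$. Suppose that its limit $K$ is finite. Then there are $\varphi_n\to\psi$ in $L^2(F)$ with $\limsup D(\varphi_n)\le K$. By Lemma 1 the corresponding $g_n$, suitably centred, converge weakly in $L^2(w)$ along a subsequence to some $g$, and $\mathcal D(g)\le K$. By (6),

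$$\Phi_n=a_n+a_n'Q+\mathcal Tg_n,\qquad \mathcal Tg(u)=\int_{1/2}^u\Bigl(g(s)-q(s)\int_{1/2}^sgh'\Bigr)ds,$$

with constants $a_n,a_n'$. Here $\mathcal Tg_n\to\mathcal Tg$ pointwise and boundedly on compact sets. Hence the constants converge and $\Psi=a+a'Q+\mathcal Tg$. Consequently $D(\psi)=\mathcal D(g)\le K$. □

The next lemma rests on the identity used in [10] and [7].

**LEMMA 3.** *Let $\psi\in L^2(F)$ be such that $J$ has a Lipschitz derivative with compact support in $(0,1)$. Put*

$$L_n=\sum_{i=1}^nc_iX^{(i)},\qquad c_i=n\int_{(i-1)/n}^{i/n}J . \tag{9}$$

*Then $L_n\in\mathcal L_n$ for large $n$. After centring, $S_n\psi-L_n$ is bounded in $L^4$ and differs from $H_n(g)$ by a term tending to zero in $L^4$.*

*Proof.* By (A1), $|Q|$ is bounded by a power of $1/w$. So the order statistics with $\delta n\le i\le(1-\delta)n$ have bounded moments of any fixed order for large $n$. Near each endpoint $J$ is constant, and since $\psi\in L^2(F)$, this constant is zero unless $Q$ is square integrable there. Hence $L_n\in\mathcal L_n$.

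Put $\phi(u)=\int_0^uJ$ and $V=\phi(G_n)-\phi-JZ$. Then

$$S_n\psi-L_n=\text{const}+n\int_0^1V(s)q(s)\,ds,$$

because both sides have the derivative $q(U^{(i)})(J(U^{(i)})-c_i)$ with respect to $U^{(i)}$.

Let $J'$ vanish outside $[2\delta,1-2\delta]$. For $s<\delta$ the bounded variable $V(s)$ is zero unless $G_n(s)>2\delta$. By Chernoff's inequality this event has probability at most $s^{cn}$. Hence $(0,\delta)$, and likewise $(1-\delta,1)$, contributes $o(1)$ in $L^4$. On the remaining interval $|V-\frac12J'Z^2|\le C|Z|^3$. Therefore, in $L^4$,

$$S_n\psi-L_n=\text{const}+\frac n2\int_0^1Z^2g'\,ds+o(1).$$

The integral term is bounded in $L^4$. By (7) it equals $H_n(g)$ plus an average of bounded independent identically distributed variables. □

Now $\Delta_n^{1/2}$ is a seminorm, and $\Delta_n(\psi)\le n\operatorname{Var}\psi(X)$. By Lemma 3, $\Delta_n(\psi)=O(1)$ for every $\psi$ in the dense set $C_c^\infty(x_0,x_1)$. This proves that $\Delta_n(\psi)=o(n)$ for all $\psi\in L^2(F)$.

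We shall need two known inequalities. The first is Hardy's inequality with weights [13]. Let $\rho>0$ be locally Lipschitz on $(0,\frac12]$, and let $u\rho'(u)/\rho(u)\to\beta\ne-1$ as $u\to0$. Then, uniformly in $\varepsilon\le\frac12$,

$$\int_0^\varepsilon\rho\,(y-y_*)^2du\le C\int_0^\varepsilon\rho\,u^2y'^2du . \tag{10}$$

Here $y_*=y(\varepsilon)$ if $\beta>-1$. If $\beta<-1$, then $y_*=y(0+)$, and this limit exists whenever the right side is finite.

The second is $\operatorname{Var}y(\zeta_1)\le E\,\zeta_1y'(\zeta_1)^2$ (see [3]). Apply it to each variable in (5), using subadditivity of the variance, independence of $\Gamma$ from the order statistics, and $E\Gamma^{-1}=1/n$. For a square integrable $T=T(U^{(1)},\dots,U^{(n)})$ with locally square integrable weak derivatives $\partial_iT$, this gives

$$\operatorname{Var}T\le\frac1n\,E\min_c\int_0^1\Bigl(\sum_{i:\,U^{(i)}>t}\partial_iT-c\Bigr)^2dt . \tag{11}$$

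**LEMMA 4.** *Under (A2) there are $C$ and $n_0$, depending only on $F$, such that $\Delta_n(\psi)\le CD(\psi)$ for all $n\ge n_0$ and all $\psi\in L^2(F)$.*

*Proof.* By (A1) and (A2) there is $\gamma\ge1$ with $w|h'|/h=w|q'|/q\le\gamma$ almost everywhere. Fix an integer $j_0\ge48\gamma+60$, let $n\ge4j_0$ and put $\varepsilon=j_0/n$.

Assume that $D(\psi)<\infty$ and centre $g$ so that $\|g\|_w^2\le3D(\psi)$. By (6), $J=A+B$ with $B=hg$, and

$$N^2:=\int_0^1q^2\,(wB^2+w^3A'^2)\le CD(\psi). \tag{12}$$

*Step 1: the endpoints.* Suppose that $\alpha_0>1$. Then (10) with $\rho=uq^2$ gives
$$\int_0^{1/2}uq^2\,(A-A(0+))^2\le CN^2 .$$
Take a fixed Lipschitz function $\omega$ equal to 1 on $(0,\frac14)$ and to 0 on $(\frac12,1)$, and move $\omega\,(A-A(0+))$ from $A$ to $B$. This preserves (12) and makes $A$ equal to $A(0+)$ on $(0,\frac14)$. Proceed likewise at 1 if $\alpha_1>1$.

Outside $[\varepsilon,1-\varepsilon]$ replace $B$ by zero and $A$ by its value at the nearer endpoint of this interval. Call the resulting sum $\tilde J$. Define $\tilde\Psi=\tilde\psi\circ Q$ by $\tilde\Psi'=q\tilde J$ and $\tilde\Psi=\Psi$ on $[\varepsilon,1-\varepsilon]$. By (10) with $\rho=1$,

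$$\int_0^\varepsilon(\Psi-\tilde\Psi)^2\le C\int_0^\varepsilon u^2q^2\bigl(B^2+(A-A(\varepsilon))^2\bigr)\le C\int_0^\varepsilon q^2(u^2B^2+u^4A'^2)\le C\varepsilon N^2 .$$

The middle inequality is trivial if $\alpha_0>1$, and otherwise follows from (10) with $\rho=u^2q^2$. Treating the other endpoint in the same way, we obtain

$$nE(\psi(X)-\tilde\psi(X))^2\le CN^2. \tag{13}$$

In particular $\tilde\psi\in L^2(F)$. On $(0,\varepsilon)$ we have $\tilde\Psi=A(\varepsilon)Q+\text{const}$, and $Q$ is square integrable there if $\alpha_0\le1$. Hence

$$\int_0^{1/2}Q^2=\infty\quad\Longrightarrow\quad\alpha_0>1\ \text{ and }\ A(0+)=A(\varepsilon)=0, \tag{14}$$

and similarly at 1.

Let $L_n$ be the statistic (9) formed with $\tilde J$. Since $|Q|\le Cw^{-\gamma}$, the order statistics with $j_0<i\le n-j_0$ have finite variance. Together with (14) this shows that $L_n\in\mathcal L_n$. By (13) it suffices to prove that $T=S_n\tilde\psi-L_n$ has variance at most $CN^2$. From now on $A,B,J$ denote the truncated functions, so that $A'$ and $B$ vanish outside $[\varepsilon,1-\varepsilon]$.

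*Step 2: the gradient.* We have $\partial_iT=q(U^{(i)})(J(U^{(i)})-c_i)$. Put $\phi(u)=\int_0^uJ$ and, this time, $V=\phi(G_n)-\phi-AZ$. The measure with masses $(J(U^{(i)})-c_i)/n$ at the points $U^{(i)}$ is

$$J\,dG_n-d\phi(G_n)=B\,dZ-dV-A'Z\,ds .$$

Multiply it by $q$ and integrate $q\,dV$ by parts between $t$ and $\frac12$. The terms not depending on $t$ are absorbed in the constant $c$ of (11). We obtain

$$\operatorname{Var}T\le nE\int_0^1\Bigl(\int_t^{1/2}qB\,dZ+q(t)V(t)+\int_t^{1/2}(q'V-qA'Z)\,ds\Bigr)^2dt .$$

The first inner integral is a centred sample mean, so its second moment is at most $n^{-1}|\int_t^{1/2}q^2B^2|$. To the last one apply (10) with $\rho=1$ on both halves of $(0,1)$, and use $w|q'|\le\gamma q$ and $EZ^2=w/n$. The result is

$$\operatorname{Var}T\le CN^2+Cn\int_0^1q(s)^2\,EV(s)^2\,ds. \tag{15}$$

*Step 3: the term $V$.* Write
$$V(s)=\int_s^{G_n(s)}\bigl[B(u)+A'(u)(G_n(s)-u)\bigr]du .$$
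Let $\mathcal A_{s,u}$ be the event that $u$ lies between $s$ and $G_n(s)$, and put $W_{s,u}=|Z(s)|\,(1+|Z(s)|/w(u))^2$. By the Cauchy–Schwarz inequality,

$$V(s)^2\le\int_\varepsilon^{1-\varepsilon}\bigl(|B(u)|+w(u)|A'(u)|\bigr)^2\,W_{s,u}1_{\mathcal A_{s,u}}\,du .$$

In view of (12) and (15), it remains to show that for $\varepsilon\le u\le1-\varepsilon$

$$n\int_0^1q(s)^2\,E\bigl(W_{s,u}1_{\mathcal A_{s,u}}\bigr)\,ds\le Cq(u)^2w(u). \tag{16}$$

Put $\nu=nw(u)\ge j_0/2$, $\tau(s)=\log\frac s{1-s}$ and $z=|\tau(s)-\tau(u)|$. Then

$$ds=w(s)\,d\tau,\qquad q(s)\le e^{\gamma z}q(u),\qquad e^{-z}\le w(s)/w(u)\le e^z .$$

Consider the Kullback–Leibler divergence $u\log\frac us+(1-u)\log\frac{1-u}{1-s}$ as a function of $\tau(s)$. It vanishes with its first derivative at $s=u$, and its second derivative is $w(s)$. Hence Chernoff's inequality gives

$$P(\mathcal A_{s,u})\le e^{-\nu(z-1+e^{-z})}\le e^{-\nu\min(z,z^2)/3}.$$

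Further, $E|nZ(s)|^6\le C\bigl((nw(s))^3+nw(s)\bigr)\le C(\nu e^z)^3$, so that
$$(EW_{s,u}^2)^{1/2}\le Ce^{3z/2}w(u)\nu^{-1/2}.$$
The left side of (16) is therefore at most

$$Cq(u)^2w(u)\,\nu^{1/2}\int_0^\infty\exp\Bigl\{\bigl(2\gamma+\tfrac52\bigr)z-\tfrac\nu6\min(z,z^2)\Bigr\}dz .$$

Since $\nu\ge12(2\gamma+\frac52)$, the integral does not exceed $C\nu^{-1/2}$. This proves (16). □

*Proof of Theorem 2(I) and (II).* By Lemma 4, for every $\varphi\in L^2(F)$,
$$\Delta_n(\psi)\le2n\operatorname{Var}(\psi(X)-\varphi(X))+CD(\varphi).$$
With Lemma 2 this gives the two-sided bound and $\liminf\Delta_n(\psi)\ge D(\psi)$. It remains to prove (II), which implies $\Delta_n(\psi)\to D(\psi)$ in the finite case.

First let $\psi$ be as in Lemma 3. Then $\operatorname{Var}(S_n\psi-L_n)\to D(\psi)$, so

$$0\le\operatorname{Var}(L_n-P_n\psi)=\operatorname{Var}(S_n\psi-L_n)-\Delta_n(\psi)\to0 .$$

Thus (II) holds for such $\psi$.

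For general $\psi$ choose $g_j\in C_c^\infty(0,1)$ with $\|g_j-g\|_w\to0$. Define $J_j$ and $\psi_j$ by $J_j'=hg_j'$ and $\psi_j'\circ Q=J_j$. Lemma 3 applies to $\psi_j$ provided that $J_j$ vanishes near each endpoint at which $Q$ is not square integrable. If there is at most one such endpoint, the additive constant in $J_j$ achieves this.

If there are two, we need also $\int g_jh'=0$. In this case (14) and (6) give $\int gh'=0$ and $\alpha_0,\alpha_1>1$. The latter implies $\int h'^2/w<\infty$, so $g\mapsto\int gh'$ is continuous on $L^2(w)$. Hence the $g_j$ can be chosen in its kernel.

By Lemmas 1 and 4 and the case already treated,

$$\limsup_n E(R_n\psi-H_n(g))^2\le C\|g-g_j\|_w^2 ,$$

and we let $j\to\infty$. □

*Proof of Theorem 2(III).* All estimates below are uniform in $\delta n\le i\le(1-\delta)n$, and sums extend over these $i$. Put $R=R_n\psi$, $p_i=i/(n+1)$ and, with the variables from (5),

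$$\theta_i=c_{ni}-J(p_i),\qquad a_i=E(R\,\zeta_i\zeta_{i+1}).$$

The variables $\zeta_i\zeta_{i+1}-1$ with $i$ of a fixed parity are orthogonal and have variance 3. Since $ER=0$, Bessel's inequality gives $\sum a_i^2\le6\Delta_n(\psi)=o(n)$. Hence

$$\frac1n\sum|a_i|\to0. \tag{17}$$

For $|j-i|\le2$, the density of $U^{(j)}$ is $O(e^{-cn})$ outside $[\delta/2,1-\delta/2]$, and $X^{(j)}$ has bounded moments of any fixed order. As $q$ is locally Lipschitz, the scaled spacings $\xi=n(X^{(i)}-X^{(i-1)})$ and $\eta=n(X^{(i+1)}-X^{(i)})$ satisfy, in every $L^p$ with $p<\infty$,

$$\xi=q(p_i)\zeta_i+O(n^{-1/2}),\quad \eta=q(p_i)\zeta_{i+1}+O(n^{-1/2}),\quad X^{(i)}=Q(p_i)+O(n^{-1/2}). \tag{18}$$

Choose $\omega\in C_c^\infty(x_0,x_1)$ equal to 1 on $[Q(\delta/2),Q(1-\delta/2)]$. The function $\lambda=-(\omega f)'/f$ is bounded and Lipschitz.

Given the other order statistics, $x=X^{(i)}$ has a density proportional to $f$ on $(X^{(i-1)},X^{(i+1)})$, and $\partial R/\partial x=\psi'(x)-c_{ni}$. The product $\xi\eta$ vanishes at both ends of this interval. Integration by parts therefore gives the exact identity

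$$E\bigl[\omega\,\xi\eta\,(\psi'-c_{ni})\bigr]=nE\bigl[R\,\omega\,(\xi-\eta)\bigr]+E\bigl[R\,\lambda\,\xi\eta\bigr],$$

where $\omega,\psi',\lambda$ are evaluated at $X^{(i)}$.

Now $\xi-\eta$ belongs to $\mathcal L_n$ and is thus orthogonal to $R$. Since $\omega(X^{(i)})=1$ outside an event of exponentially small probability, the first term on the right is $o(1)$. By (18) and $ER^2=o(n)$, the second term equals $\lambda(Q(p_i))q(p_i)^2a_i+o(1)$. The left side equals $-\theta_i\,(q(p_i)^2+o(1))+o(1)$. Consequently

$$|\theta_i|\le C|a_i|+o(1). \tag{19}$$

It remains to show that $a_i$ varies slowly. Interchange $\zeta_i$ and $\zeta_{i+2}$, and mark the resulting variables by a star. Then

$$a_{i+1}-a_i=E\bigl[(R_*-R)\,\zeta_i\zeta_{i+1}\bigr].$$

Only $X^{(i)}$ and $X^{(i+1)}$ change, and they stay in $[X^{(i-1)},X^{(i+2)}]$. The length of this interval is $O(1/n)$ in every $L^p$. We have

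$$R_*-R=\sum_{j=i}^{i+1}\Bigl\{\psi(X_*^{(j)})-\psi(X^{(j)})-J(p_j)(X_*^{(j)}-X^{(j)})\Bigr\}-\sum_{j=i}^{i+1}\theta_j\,(X_*^{(j)}-X^{(j)}).$$

The first sum is $o(1/n)$ in $L^2$. When the interval lies in $[Q(\delta/2),Q(1-\delta/2)]$, this follows from uniform continuity of $\psi'$. The complementary event contributes $O(e^{-cn})$, by the density bound and $\psi\in L^2(F)$. Therefore

$$|a_{i+1}-a_i|\le\frac Cn\bigl(|\theta_i|+|\theta_{i+1}|+o(1)\bigr).$$

By (19) and (17), the total variation of the sequence $(a_i)$ tends to zero. Together with (17) this gives $\max|a_i|\to0$, and (19) completes the proof. □

*Proof of Theorem 1.* Under (A3) the model is differentiable in quadratic mean. So for a statistic with locally bounded second moment, the derivative of its expectation equals its covariance with the score [8, Section I.7]. Applied to the order statistics, this gives $\operatorname{Cov}(\mathbf X,S_n\ell)=M$. With $I_n=M^T\Sigma^{-1}M$ it follows that

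$$P_n\ell=M^T\Sigma^{-1}(\mathbf X-m),\qquad \frac{\hat\vartheta_n-\vartheta}\sigma=b^TI_n^{-1}P_n\ell,$$

$$\Omega_n:=nI-I_n=\operatorname{Cov}(R_n\ell)=o(n).$$

Both $(\hat\vartheta_n-\vartheta)/\sigma$ and $S_n\psi/n$ have covariance $b^T$ with $S_n\ell$. Hence $r_n$ is orthogonal to $S_n\psi$, which proves the formula for the variance.

With $a=I^{-1}b$ we have

$$nr_n=a^T\Omega_nI_n^{-1}P_n\ell-R_n\psi .$$

The two terms are orthogonal, and the first has variance

$$a^T\Omega_nI_n^{-1}\Omega_na\le\|\Omega_n\|\,\|I_n^{-1}\|\;a^T\Omega_na=o(1)\,\Delta_n(\psi).$$

Thus $Er_n^2=o(1/n)$, and (I), (II) follow from Theorem 2. The limit law is that of a degenerate U-statistic with a square integrable kernel [14, Section 5.5.2]. Since $nI_n^{-1}\to I^{-1}$, assertion (III) follows from Theorem 2(III) applied to $\ell_1$ and $\ell_2$. The argument is the same when one parameter is known.

To prove (IV), let $\sigma=1$. Take $\varphi\in C_c^\infty(x_0,x_1)$ with $E\varphi(X)\ell_1(X)=E\varphi'(X)=0$, and form the statistic (9) with the score $\varphi'\circ Q$. Its coefficients sum to zero, so $W_n=(L_n-EL_n)^2/n$ is translation invariant. It is therefore uncorrelated with $S_n\ell_1$. By Lemma 3 and (II), $\operatorname{Var}W_n$ is bounded and

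$$n\operatorname{Cov}(\hat\vartheta_n,W_n)\to-\iint\kappa_g(u,v)\Phi(u)\Phi(v)\,du\,dv .$$

If this limit is nonzero for some $\varphi$, we obtain $\mu_n^*$ by subtracting from $\hat\vartheta_n$ its linear regression on $W_n-EW_n$.

Suppose that the limit always vanishes. By density and polarization, the bilinear form of $\kappa_g$ then vanishes on the orthogonal complement of $\Psi$. By (7) and approximation of $g$, this means that

$$\int g\,(y_1y_2)'=0\quad\text{whenever } y_j\in C_c^\infty(0,1),\ \int y_jJq=0,\ j=1,2 .$$

The locally integrable function $Jq$ is not zero. So every point has a neighbourhood $O$ for which there are test functions $z_1,z_2$ with $\int z_jJq=1$, whose supports are disjoint from each other and from $O$.

For arbitrary $y_1,y_2$ supported in $O$, replace $y_j$ by $y_j-z_j\int y_jJq$. This enforces the constraints without changing the product $y_1y_2$. Hence $g$ is constant and $\ell_1$ is affine. By (A3), $F$ is then normal, contrary to the assumption. □

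*Proof of the Corollary.* For the symmetric laws $I$ is diagonal, and $\lim d_n=D(\ell_j)/I_{jj}$. For smooth functions, $g'=\Psi''+\Psi'h'/h$.

*Cauchy law.* Here $h=\pi^{-1}\sin^2\pi u$, $\ell_1\circ Q=-\sin2\pi u$, $\ell_2\circ Q=\cos2\pi u$ and $I_{11}=I_{22}=\frac12$. Up to constants,

$$g_1=4\pi\sum_{j\ge2}\frac{\cos2\pi ju}j,\qquad g_2=-4\pi^2\bigl(u-\tfrac12\bigr)-4\pi\sin2\pi u .$$

We use the first expression in (8), whose double integral is the variance of a primitive of $g$. We also need $\int_0^1 w\cos2\pi ju\,du=-1/(2\pi^2j^2)$ and Euler's sums

$$\sum_{j,l\ge1}\frac1{jl(j+l)^2}=\frac{\pi^4}{180},\qquad \sum_{j,l\ge1,\ j\ne l}\frac1{jl(j-l)^2}=\frac{\pi^4}{36}.$$

In these two sums the terms with $j=1$ or $l=1$ total $7/4$. Therefore

$$D(\ell_1)=\frac{4\pi^2}3\Bigl(\frac{\pi^2}6-1\Bigr)-4\Bigl(\frac{\pi^4}{30}-\frac74\Bigr)-4\Bigl(\frac{\pi^4}{90}-1\Bigr)=\frac{2\pi^4}{45}-\frac{4\pi^2}3+11,$$

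$$D(\ell_2)=\Bigl(\frac{2\pi^4}{15}+\frac{4\pi^2}3-23\Bigr)-\Bigl(\frac{2\pi^4}{45}-4\Bigr)=\frac{4\pi^4}{45}+\frac{4\pi^2}3-19 .$$

*Logistic and normal laws.* By (7), (8) and truncation of $g'$,
$$\mathcal D(g)=\frac12\iint k(u,v)^2g'(u)g'(v)\,du\,dv$$
whenever this integral converges absolutely. For the logistic location, $g'=2(1-2u)/w$, which gives $D(\ell_1)=(20-2\pi^2)/3$, and $I_{11}=\frac13$. For the normal scale, $g'=2q^2$ and $I_{22}=2$. The kernel $k(u,v)q(u)q(v)$ has the eigenvalues $1/j$, $j\ge1$ (see [5]), so $D(\ell_2)=\pi^2/3$.

*Laplace and gamma laws.* Let $nw(u)\ge1$, and let $\Lambda$ be the interval of length $\sqrt{w(u)/n}$ centred at $u$. On $\Lambda$ the functions $q$ and $w$ vary by bounded factors. If $D(\varphi)<\infty$, then (6) shows that on $\Lambda$ the function $\Phi$ differs from an affine function of $Q$ by at most $C\int_\Lambda|g|$. By Lemma 1 and the Cauchy–Schwarz inequality, this difference has squared norm at most $CD(\varphi)/n$ in $L^2(\Lambda)$. Hence

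$$n\min_{c,c'}\int_\Lambda(\Psi-c-c'Q)^2\le CK_n(\psi).$$

For the Laplace law $\ell_1=\operatorname{sign}x$, and the choice $u=\frac12$ gives $K_n(\ell_1)\ge c\sqrt n$. Linear interpolation of $\ell_1$ on $[-n^{-1/2},n^{-1/2}]$ gives the matching upper bound.

For the gamma law $\ell_1=1-(a-1)/x$, and $Q(u)\sim cu^{1/a}$ near 0. The choice $u=2/n$ gives $K_n(\ell_1)\ge cn^{2/a}$. For the upper bound, let $\varphi$ be $\ell_1$ continued by its tangent to the left of $Q(1/n)$. Then $n\operatorname{Var}(\ell_1(X)-\varphi(X))\le Cn^{2/a}$. The corresponding $g$ is bounded by $C\max(u,1/n)^{-1-1/a}$ near 0 and by $C(1-u)^{-1}|\log(1-u)|^{-3}$ near 1. So $D(\varphi)\le Cn^{2/a}$, and Theorem 1(I) completes the proof. □

## REFERENCES

[1] BARNETT, V. D.: *Order statistics estimators of the location of the Cauchy distribution*, J. Amer. Statist. Assoc. **61** (1966), 1205–1218.

[2] BLOM, G.: *Statistical Estimates and Transformed Beta-Variables*, Wiley, New York, 1958.

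[3] CACOULLOS, T.: *On upper and lower bounds for the variance of a function of a random variable*, Ann. Probab. **10** (1982), 799–809.

[4] CHERNOFF, H.—GASTWIRTH, J. L.—JOHNS, M. V.: *Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation*, Ann. Math. Statist. **38** (1967), 52–72.

[5] DE WET, T.—VENTER, J. H.: *Asymptotic distributions of certain test criteria of normality*, South African Statist. J. **6** (1972), 135–149.

[6] HELMERS, R.: *Edgeworth Expansions for Linear Combinations of Order Statistics*, Math. Centre Tracts 105, Amsterdam, 1982.

[7] HÖNSCHOVÁ, E.—RUBLÍK, F.: *On asymptotic linearity of L-estimates*, Math. Slovaca **59** (2009), 667–678.

[8] IBRAGIMOV, I. A.—HAS'MINSKII, R. Z.: *Statistical Estimation: Asymptotic Theory*, Springer, New York, 1981.

[9] JUNG, J.: *On linear estimates defined by a continuous weight function*, Ark. Mat. **3** (1955), 199–209.

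[10] JUREČKOVÁ, J.—SEN, P. K.: *Robust Statistical Procedures: Asymptotics and Interrelations*, Wiley, New York, 1996.

[11] LESLIE, J. R.—STEPHENS, M. A.—FOTOPOULOS, S.: *Asymptotic distribution of the Shapiro–Wilk W for testing for normality*, Ann. Statist. **14** (1986), 1497–1506.

[12] LLOYD, E. H.: *Least-squares estimation of location and scale parameters using order statistics*, Biometrika **39** (1952), 88–95.

[13] MUCKENHOUPT, B.: *Hardy's inequality with weights*, Studia Math. **44** (1972), 31–38.

[14] SERFLING, R. J.: *Approximation Theorems of Mathematical Statistics*, Wiley, New York, 1980.

[15] STEPHENS, M. A.: *Asymptotic properties for covariance matrices of order statistics*, Biometrika **62** (1975), 23–28.

[16] STIGLER, S. M.: *Linear functions of order statistics*, Ann. Math. Statist. **40** (1969), 770–788.

[17] TUKEY, J. W.: *Which part of the sample contains the information?*, Proc. Nat. Acad. Sci. USA **53** (1965), 127–134.

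[18] VAN ZWET, W. R.: *A Berry–Esseen bound for symmetric statistics*, Z. Wahrsch. Verw. Gebiete **66** (1984), 425–440.

[19] WU, Z.—TONG, T.: *orderStatMoments: Exact means, variances, and covariances of order statistics in R*, arXiv:2611.19980 (2026).
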